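\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times,xspace}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\FP}{\texttt{FedProx}\xspace}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}[2]{\mathsf{P}^{#1}_{#2}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A One-Inequality View of \FP Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malekmohammadi, Shaloudegi, Hu and Yu showed that \FP solves a convex federated problem exactly in two regimes: the users share a minimizer and participate in arbitrary order, or they always participate and the step size diminishes. Their two proofs rest on different parts of fixed point and monotone operator theory. We give one short proof of both results. It evaluates an elementary inequality at a minimizer and then at a limit point of the iterates, using only that a nonnegative continuous function keeps at least half of its value near any point. The proof also dispenses with ergodic averaging and gives the sharp step size condition for users with a common minimizer.
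\end{abstract}

\section{Introduction}
In federated learning, many users train one model while keeping their data to themselves \cite{McMahan}. Among the standard algorithms is \FP \cite{Li}, in which the users take proximal steps and a server averages the results. With a constant step size its limit is in general not a solution of the intended problem \cite{PW}. Malekmohammadi et al.\ \cite{MSHY} identified two regimes in which this bias disappears. We regard this result, their Theorems 1 and 2, as the main theorem of their paper, and our purpose is to prove it more simply.

The first regime belongs to the theory of common fixed points. Its proof in \cite{MSHY} adapts Tseng \cite{Tseng}. The shortest argument of this type that we know is that of Elsner, Koltracht and Neumann \cite{EKN} for a finite pool of paracontractions. One takes a limit point, separates the operators that fix it from the others, follows the iterates to the first use of one of the others, and extracts a further subsequence to reach a contradiction. Related results with divergent sums of weights appear in \cite{AC,CRZ}. Closest to our setting is the work of Goebel and Sanfelice \cite{GS} on switched subgradient flows in continuous time. They make the same separation and obtain a contradiction from repeated crossings of an annulus.

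The second regime goes back to the ergodic theorems of Lions \cite{Lions} and Passty \cite{Passty}. For convex functions a shorter route is the quasi-Fej\'er argument, used for example by Bertsekas \cite{Bertsekas} for incremental proximal methods. It needs an estimate involving the whole objective, so it does not cover users who are absent for arbitrarily long periods. The fixed point argument, in turn, does not cover users without a common minimizer.

Both routes first show that a limit point is optimal and then deduce convergence. We reverse the order. Near any point, a user's nonnegative loss is at least half of its value at that point, and this is enough to trap the iterates near a limit point that is not yet known to be optimal. Once the sequence converges, the order of participation no longer matters and optimality takes one line. A single direct argument thus replaces both routes.

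Most of the ingredients are familiar. The three-point inequality for a proximal step is standard, see e.g.\ \cite{Guler}. Centering with subgradients at a solution is used by Bianchi \cite[Lemma 4.1]{Bianchi}, and shifted proximal steps occur in variance reduction \cite{Defazio}. Non-optimal comparison points are common in last-iterate analysis \cite{SZ}, as is trapping near a limit point in the study of descent methods \cite{AMA}. What we add is the use of the half-value bound to obtain convergence before optimality, which we have not seen elsewhere.

We recall the result in \S\ref{sec:bg}, state a stronger form in \S\ref{sec:main}, and conclude in \S\ref{sec:con}. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}
\label{sec:bg}
As in \cite{MSHY}, there are $m$ users with convex functions $f_i:\RR^d\to\RR$, and the problem is
\begin{equation}
\label{eq:problem}
\min_{w\in\RR^d} f(w),\qquad f:=\sum_{i=1}^m\lambda_i f_i,
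\end{equation}
with positive weights $\lambda_i$ of sum $1$.\footnote{Zero weights add no generality. In regime (A) below the $\lambda_i$ play no role, and in regime (B) a user of weight zero affects neither $f$ nor the iterates.} The norm is Euclidean, and the proximal map is
\[
\prox{\eta}{f_i}(w):=\argmin_x\ f_i(x)+\tfrac1{2\eta}\|x-w\|^2 .
\]
We use three textbook facts \cite[Theorems 10.1, 23.8 and 31.5]{Rockafellar}. A finite convex function on $\RR^d$ is continuous. For such functions, $\partial f=\sum_i\lambda_i\partial f_i$. Finally, for any proper lower semicontinuous convex $f_i$, the point $p=\prox{\eta}{f_i}(w)$ is well defined and satisfies $(w-p)/\eta\in\partial f_i(p)$.

In round $t=1,2,\ldots$, \FP takes a step size $\eta_t>0$ and a nonempty set $I_t$ of participants, and computes
\begin{equation}
\label{eq:fedprox}
p_{t,i}=\prox{\eta_t}{f_i}(w_t)\quad(i\in I_t),\qquad
w_{t+1}=\sum_{i\in I_t}\lambda_{t,i}\,p_{t,i}.
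\end{equation}
The weights $\lambda_{t,i}$, $i\in I_t$, have sum $1$ and are at least some fixed $\delta>0$. This includes the weights $1/|I_t|$ used in the proof of \cite[Theorem 1]{MSHY}, as well as $\lambda_i/\sum_{j\in I_t}\lambda_j$. The averaged iterates are $\bar w_t:=\sum_{s\le t}\eta_sw_s/\sum_{s\le t}\eta_s$. The two regimes are:
\begin{itemize}
\item[(A)] The functions $f_i$ have a common minimizer.
\item[(B)] Problem \eqref{eq:problem} has a solution, all users participate in all rounds with $\lambda_{t,i}=\lambda_i$, and $\sum_t\eta_t^2<\infty$.
\end{itemize}
Solvability in (B) is clearly necessary for what follows. In \cite{MSHY} it is assumed in the course of the proof.

\begin{theorem}[{\cite[Theorems 1 and 2]{MSHY}}]
\label{thm:source}
In regime \textup{(A)}, if $\liminf_t\eta_t>0$ and every user participates infinitely often, then $w_t$ converges to a common minimizer of the $f_i$. In regime \textup{(B)}, if $\sum_t\eta_t=\infty$, then $\bar w_t$ converges to a solution of \eqref{eq:problem}.
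\end{theorem}

\section{\FP as a search for a common zero}
\label{sec:main}
In this section we put the two regimes in the same form and state the result that covers both.

\subsection{Heterogeneity as a linear tilt}
\label{sec:tilt}
Fix a point $u$ and vectors $g_i$ with
\begin{equation}
\label{eq:kkt}
g_i\in\partial f_i(u),\qquad \sum_i\lambda_ig_i=0 .
\end{equation}
In (A), take a common minimizer and $g_i=0$. In (B), take any solution and apply the sum rule. The tilted functions $h_i(x):=f_i(x)-f_i(u)-\langle g_i,x-u\rangle$ satisfy
\begin{equation}
\label{eq:h}
h_i\ge0,\qquad h_i(u)=0,\qquad \sum_i\lambda_ih_i=f-\min f .
\end{equation}
A common zero of the $h_i$ therefore solves \eqref{eq:problem}, and in (A) it minimizes every $f_i$. Moreover, in both regimes,
\begin{equation}
\label{eq:eps}
\sum_{i\in I_t}\lambda_{t,i}g_i=0\quad\text{and}\quad\sum_t\varepsilon_t<\infty,
\qquad\text{where}\quad\varepsilon_t:=\eta_t^2\sum_{i\in I_t}\lambda_{t,i}\|g_i\|^2 .
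\end{equation}
The proof of the next theorem makes no further distinction between (A) and (B).

\subsection{A limit point as a substitute for a solution}

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
In either regime, the iterates $w_t$ of \FP converge to a point $z$. If
\[
\sum_{t:\,i\in I_t}\eta_t=\infty\quad\text{for every user } i,
\]
then $z$ solves \eqref{eq:problem}, $\bar w_t\to z$, and in regime \textup{(A)} $z$ minimizes every $f_i$.
\end{restatable}

The hypotheses of each half of Theorem~\ref{thm:source} imply this divergence condition, so Theorem~\ref{thm:source} follows. So does \cite[Theorem 3]{MSHY}, which gives convergence of $w_t$ in (B) when the functions are strongly convex or the solution set has interior; neither assumption is needed. In regime (A), Theorem~\ref{thm:main} is a discrete counterpart of \cite[Theorem 2.4 and Corollary 4.1]{GS}, and Example~\ref{ex:sharp} shows that its divergence condition is sharp.

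For comparison, the proof of the first half in \cite{MSHY} uses the proximal average, a comparison of residuals at different step sizes, and repeated extraction of subsequences indexed by sets of participants. The proof of the second half works in a product space and identifies limit points through a variational inequality. Both finish with a lemma of Br\'ezis and Browder \cite{BB}. None of these steps is needed here. Nor do we need the stopping times or the contradiction arguments of \cite{EKN,GS}. Their work is done by the observation that $h_i(z)\le2h_i(x)$ for $x$ near $z$.

\subsection{Constraints as infinite values}
The user functions in \cite{MSHY} are real-valued, but proximal maps are defined there for functions that may equal $\infty$. Our argument covers this reading of the theorem too.

\begin{restatable}{proposition}{extprop}
\label{prop:ext}
Theorem~\ref{thm:source} holds for proper lower semicontinuous convex $f_i:\RR^d\to\RR\cup\{\infty\}$, provided that in regime \textup{(B)} some $u$ and $g_i$ satisfy \eqref{eq:kkt}. In both regimes $w_t$ itself converges.
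\end{restatable}

Condition \eqref{eq:kkt} is also used in the proof of \cite[Theorem 2]{MSHY}, where a subgradient and a normal vector at a solution are chosen to have sum zero. Example~\ref{ex:kkt} shows that the extended-valued statement is false without it.

\section{Conclusions}
\label{sec:con}
The two exact convergence results for \FP follow from one inequality when convergence is proved before optimality. The argument uses finite dimension and function values, both of which belong to the setting of \cite{MSHY}. It does not recover Passty's more general ergodic theorem for monotone operators on Hilbert space.

\begin{thebibliography}{99}
\small
\bibitem{McMahan} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. ``Communication-efficient learning of deep networks from decentralized data''. \emph{AISTATS}, 2017.
\bibitem{Li} T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar and V. Smith. ``Federated optimization in heterogeneous networks''. \emph{MLSys}, 2020.
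\bibitem{PW} R. Pathak and M. J. Wainwright. ``FedSplit: an algorithmic framework for fast federated optimization''. \emph{NeurIPS}, 2020.
\bibitem{MSHY} S. Malekmohammadi, K. Shaloudegi, Z. Hu and Y. Yu. ``An operator splitting view of federated learning''. arXiv:2108.05974, 2021.
\bibitem{Tseng} P. Tseng. ``On the convergence of the products of firmly nonexpansive mappings''. \emph{SIAM J. Optim.} 2 (1992), 425--434.
\bibitem{EKN} L. Elsner, I. Koltracht and M. Neumann. ``Convergence of sequential and asynchronous nonlinear paracontractions''. \emph{Numer. Math.} 62 (1992), 305--319.
\bibitem{AC} R. Aharoni and Y. Censor. ``Block-iterative projection methods for parallel computation of solutions to convex feasibility problems''. \emph{Linear Algebra Appl.} 120 (1989), 165--175.
\bibitem{CRZ} Y. Censor, D. Reem and M. Zaknoon. ``A generalized block-iterative projection method for the common fixed point problem induced by cutters''. arXiv:2204.09770, 2022.
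\bibitem{GS} R. Goebel and R. Sanfelice. ``A unifying convex analysis and switching system approach to consensus with undirected communication graphs''. arXiv:1808.00989, 2018.
\bibitem{Lions} P.-L. Lions. ``Une m\'ethode it\'erative de r\'esolution d'une in\'equation variationnelle''. \emph{Israel J. Math.} 31 (1978), 204--208.
\bibitem{Passty} G. B. Passty. ``Ergodic convergence to a zero of the sum of monotone operators in Hilbert space''. \emph{J. Math. Anal. Appl.} 72 (1979), 383--390.
\bibitem{Bertsekas} D. P. Bertsekas. ``Incremental proximal methods for large scale convex optimization''. \emph{Math. Program.} 129 (2011), 163--195.
\bibitem{Guler} O. G\"uler. ``On the convergence of the proximal point algorithm for convex minimization''. \emph{SIAM J. Control Optim.} 29 (1991), 403--419.
\bibitem{Bianchi} P. Bianchi. ``Ergodic convergence of a stochastic proximal point algorithm''. \emph{SIAM J. Optim.} 26 (2016), 2235--2260. arXiv:1504.05400.
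\bibitem{Defazio} A. Defazio. ``A simple practical accelerated method for finite sums''. \emph{NeurIPS}, 2016.
\bibitem{SZ} O. Shamir and T. Zhang. ``Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes''. \emph{ICML}, 2013.
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. ``Convergence of the iterates of descent methods for analytic cost functions''. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{Rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{BB} H. Br\'ezis and F. E. Browder. ``Nonlinear ergodic theorems''. \emph{Bull. Amer. Math. Soc.} 82 (1976), 959--961.
\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}
We keep the notation of \S\ref{sec:tilt} and begin with the inequality. Put
\[
v_{t,i}:=w_t-\eta_tg_i,\qquad
D_t:=\sum_{i\in I_t}\lambda_{t,i}\Big(\|p_{t,i}-v_{t,i}\|^2+2\eta_th_i(p_{t,i})\Big)\ \ge0 .
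\]

\begin{lemma}
\label{lem:step}
For every $t$ and every $y\in\RR^d$,
\begin{equation}
\label{eq:step}
\|w_{t+1}-y\|^2+D_t\ \le\ \|w_t-y\|^2+\varepsilon_t+2\eta_t\sum_{i\in I_t}\lambda_{t,i}h_i(y).
\end{equation}
\end{lemma}
\begin{proof}
Write $p=p_{t,i}$ and $v=v_{t,i}$. Since $(v-p)/\eta_t\in\partial f_i(p)-g_i=\partial h_i(p)$,
\[
2\eta_t\big(h_i(y)-h_i(p)\big)\ \ge\ 2\langle v-p,\,y-p\rangle=\|p-v\|^2+\|p-y\|^2-\|v-y\|^2 .
\]
Average with the weights $\lambda_{t,i}$. The average of $\|p-y\|^2$ is at least $\|w_{t+1}-y\|^2$ by convexity. The average of $\|v-y\|^2$ equals $\|w_t-y\|^2+\varepsilon_t$, since the cross term vanishes by \eqref{eq:eps}.
\end{proof}

\mainthm*
\begin{proof}
Take $y=u$ in \eqref{eq:step}. The last term vanishes, so summing over $t$ shows that $(w_t)$ is bounded and $\sum_tD_t<\infty$. In particular,
\begin{equation}
\label{eq:close}
\max_{i\in I_t}\|p_{t,i}-w_t\|\le\sqrt{D_t/\delta}+\sqrt{\varepsilon_t/\delta}\ \to\ 0 .
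\end{equation}

Let $z$ be any limit point of $(w_t)$. The finitely many $h_i$ are nonnegative and continuous, so there is $r>0$ such that $h_i(z)\le2h_i(x)$ for all $i$ whenever $\|x-z\|\le2r$. By \eqref{eq:close} and the definition of $D_t$, for all $t$ from some $T$ on,
\begin{equation}
\label{eq:local}
\|w_t-z\|\le r\quad\Longrightarrow\quad
\eta_t\sum_{i\in I_t}\lambda_{t,i}h_i(z)\le D_t .
\end{equation}
Hence $a_t:=\min\{\|w_t-z\|^2,\,r^2\}$ satisfies
\[
a_{t+1}\le a_t+D_t+\varepsilon_t\qquad(t\ge T).
\]
Indeed, this is trivial if $a_t=r^2$, and otherwise it follows from \eqref{eq:local} and \eqref{eq:step} with $y=z$. Thus $\limsup_ta_t\le a_s+\sum_{t\ge s}(D_t+\varepsilon_t)$ for every $s\ge T$. As $z$ is a limit point, the right side can be made arbitrarily small. So $w_t\to z$.

The conclusion of \eqref{eq:local} now holds for all large $t$. Summing it gives $\sum_{t:\,i\in I_t}\eta_th_i(z)<\infty$ for each $i$, because $\lambda_{t,i}\ge\delta$. Under the divergence condition, $z$ is therefore a common zero of the $h_i$. By \eqref{eq:h} it solves \eqref{eq:problem}, and in (A) it minimizes every $f_i$. Finally $\bar w_t\to z$, since $w_t\to z$ and $\sum_t\eta_t=\infty$.
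\end{proof}

This completes the proof of Theorem~\ref{thm:source}. The remainder concerns sharpness and infinite values.

\begin{example}
\label{ex:sharp}
Let $d=m$, let $f_i(w)=\frac12(w^{(i)})^2$ depend on the $i$-th coordinate only, and start at $w_1=(1,\ldots,1)$. We are in regime (A), and the only solution is $0$. Round $t$ multiplies coordinate $i$ by $1-\lambda_{t,i}\eta_t/(1+\eta_t)>0$ if $i\in I_t$, and leaves it unchanged otherwise. If $\sum_{t:\,i\in I_t}\eta_t<\infty$ for some $i$, that coordinate has a positive limit.
\end{example}

\extprop*
\begin{proof}
Finite values were used only to obtain \eqref{eq:kkt} in regime (B), which is now assumed, and to obtain \eqref{eq:local}. It suffices to establish \eqref{eq:local} for one limit point $z$.

In (A), let $z$ be any limit point. By lower semicontinuity, choose $r>0$ so that on the ball $\|x-z\|\le2r$ we have $h_i\ge h_i(z)/2$ if $h_i(z)<\infty$, and $h_i\ge1$ if $h_i(z)=\infty$. Since $\liminf_t\eta_t>0$,
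\[
\max_{i\in I_t}h_i(p_{t,i})\le D_t/(2\delta\eta_t)\to0 .
\]
By \eqref{eq:close}, a user with $h_i(z)=\infty$ thus cannot belong to $I_t$ when $t$ is large and $\|w_t-z\|\le r$. So \eqref{eq:local} follows as before.

In (B), $\sum_tD_t<\infty=\sum_t\eta_t$, so there is a subsequence along which $D_t/\eta_t\to0$ and $w_t$ converges to some $z$. Along it, $p_{t,i}\to z$ and $h_i(p_{t,i})\to0$ for every $i$. Lower semicontinuity gives $h_i(z)=0$, and \eqref{eq:local} is trivial.
\end{proof}

\begin{example}
\label{ex:kkt}
Let $d=m=2$ and $\lambda_1=\lambda_2=\frac12$. Let $f_1(x,y)=-2\sqrt{xy}$ for $x,y\ge0$, with value $\infty$ elsewhere, and let $f_2$ be the indicator function of the line $y=0$. Every point $(x,0)$ with $x\ge0$ solves \eqref{eq:problem}. Use full participation, $w_1=(1,0)$ and $\eta_t=t^{-3/4}$, so that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

Write $w_t=(x_t,y_t)$ and $p_{t,1}=(\alpha_t,\beta_t)$, and suppose inductively that $x_t\ge1$ and $y_t\ge0$. The point $p_{t,1}$ is not the origin, because $(x_t,0)$ has a smaller proximal objective. It is not another boundary point of the quadrant, because $f_1$ has no subgradient there. Hence $\alpha_t,\beta_t>0$ and
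\[
\alpha_t-x_t=\eta_t\sqrt{\beta_t/\alpha_t},\qquad
\beta_t-y_t=\eta_t\sqrt{\alpha_t/\beta_t},\qquad
w_{t+1}=\tfrac12(x_t+\alpha_t,\ \beta_t).
\]
This continues the induction and shows that $x_t$ increases. If $x_t$ were bounded, then $\alpha_t=2x_{t+1}-x_t\le C$ for some $C$, and $(\beta_t-y_t)^3\le(\beta_t-y_t)^2\beta_t\le C\eta_t^2$. It would follow that
\[
2(x_{t+1}-x_t)=\frac{\eta_t^2}{\beta_t-y_t}\ \ge\ C^{-1/3}\eta_t^{4/3}=\frac{C^{-1/3}}{t},
\]
which contradicts boundedness. So $x_t\to\infty$, and neither $w_t$ nor $\bar w_t$ converges.
\end{example}

\end{document}
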